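# Runs, signs and honest counts of low power peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The run method of Davies and Kovac gives a lower confidence bound for the number of local extremes which is valid for independent errors with median zero. We determine how weak a collection of peaks can be if such a bound is to count all of them. The peaks are rectangular, separated and of equal size, and their number may grow like a power of the sample size. Power is measured under i.i.d. noise with a smooth positive density. The answer depends on whether validity is required for independent errors, for errors with conditional median zero, or for all errors with independent signs. For each class we prove a lower bound with an explicit constant and construct an adaptive procedure which attains it. For peaks of vanishing height, validity is asymptotically free at every growth exponent if and only if the sign test has efficiency at least 1/4 in the first class and at least 1/2 in the second. In the third class the full loss of the sign test is unavoidable.

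Section 1 introduces the classes and the test beds. Section 2 treats the run method and a single high peak. The main lower bounds are stated in Section 3 and the matching procedures in Section 4. Examples and a conclusion follow in Sections 5 and 6, and the proofs in Section 7.

## 1. Introduction

**1.1. *Honest counts.*** We observe
$$Y_i=g_i+\varepsilon_i,\qquad i=1,\dots,n .$$
The number of local extremes, $\operatorname{ext}(g)$, is the number of sign changes among the nonzero increments of $g$. We say that $g$ has a *peak* in an interval of indices if $g_i<g_j>g_l$ for some $i<j<l$ in that interval. Consider three classes of error laws.

- $\mathcal I$: the $\varepsilon_i$ are independent and $\mathbf P(\varepsilon_i>0)=\mathbf P(\varepsilon_i<0)=1/2$.
- $\mathcal M$: given $\varepsilon_1,\dots,\varepsilon_{i-1}$, the error $\varepsilon_i$ is positive or negative with probability $1/2$ each.
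- $\mathcal S$: the signs of the $\varepsilon_i$ are independent and uniform on $\{-1,1\}$.

Then $\mathcal I\subset\mathcal M\subset\mathcal S$. Fix $\alpha\in(0,1)$. A statistic $K_n$ is *$\mathcal X$-honest* if
$$\mathbf P(K_n\le \operatorname{ext}(g))\ge\alpha$$
for every $g\in\mathbb R^n$ and every error law in $\mathcal X$. Only one-sided statements of this kind are possible [Donoho (1988)].

Theorem 2 of Davies and Kovac (2001) says that the run method is $\mathcal I$-honest. In their Section 4 they graft a narrow peak onto a regression function and find that the method needs about $\log_2n$ observations on the peak, however high it is. Their multiresolution method is more sensitive, but its theory requires sub-Gaussian errors.

We ask how much sensitivity honesty must cost. Any procedure which inverts a test of the residual signs is $\mathcal S$-honest, so for such procedures the three classes are indistinguishable. We show that they nevertheless have three different sharp thresholds for counting peaks.

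**1.2. *Test beds.*** Power will be evaluated under the following assumptions.

(i) $f$ is Lipschitz on $[0,1]$ and consists of $k+1$ strictly monotone pieces with $k$ local extremes. The interval $[a,b]\subset(0,1)$, $a<b$, contains none of the extremes. We write $f_i=f(i/n)$.

(ii) The errors are i.i.d. with a law $P$ of median zero. Its density $p$ is positive, the Fisher information $I_p$ is finite, and $\log p$ has a bounded continuous second derivative.

(iii) $g_i=f_i+h$ on $N\ge1$ blocks of $w$ consecutive indices in $[na,nb]$, where $h>0$, and $g_i=f_i$ elsewhere. The blocks are called *grafts*. They are at least $\Delta=w(\log n)^2$ apart.

The Gaussian and Cauchy laws satisfy (ii). A graft changes the sign of at most one increment, so $\operatorname{ext}(g)\le k+2N$.

From Section 3 on we put $L=\log(n/w)$ and assume that
$$\frac{\log w}{\log n}\to\omega<\frac23,\qquad \frac{\log N}{L}\to\gamma\in[0,1),$$
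and that one of the following holds with $0<c<\infty$.

- (F) *Fixed height:* $h$ is constant and $w/L\to c$.
- (V) *Vanishing height:* $h\to0$ and $wh^2I_p/(2L)\to c$.

In both cases a graft has area $hw/n=o(n^{-1/2})$, so it is a low power peak in the sense of Davies and Kovac.

**1.3. *Previous work.*** In his discussion of Davies and Kovac (2001), Dümbgen proposed replacing the longest run by a multiscale sign statistic. Criteria of this kind are developed by Dümbgen and Johns (2004), Dümbgen and Kovac (2009), Jula Vanegas, Behr and Munk (2022) and Fryzlewicz (2024). The last paper assumes independence of the signs only. The class $\mathcal M$ is the mediangale condition of Coudin and Dufour (2009). Distribution-free scans which use more than signs are available for symmetric errors [Rohde (2008); Walther and Perry (2022)] and for exchangeable errors [Arias-Castro, Castro, Tánczos and Wang (2018)]. Neither property is assumed in $\mathcal I$.

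For known Gaussian noise, sharp thresholds for detection and exact recovery are well understood [Dümbgen and Spokoiny (2001); Jeng, Cai and Li (2010); Butucea, Ndaoud, Stepanova and Tsybakov (2018)]. Our benchmark $c_0$ is of this familiar type. The contribution here is the three thresholds for honest counting and their separation.

Several of our tools are standard. These are sample splitting [Cox (1975); Wasserman and Roeder (2009)], the alarms of Page (1954), testing in a fixed order [Maurer, Hothorn and Lehmacher (1995)], and the truncated second moment bound of Lemma 1, for which see also Han and Verdú (1993).

## 2. The run method

The run method allows runs of residual signs up to a length $\rho_n=\log_2n+O(1)$. It forces a peak wherever $\rho_n+1$ consecutive observations exceed the $\rho_n+1$ observations on either side. Whether this width can be reduced depends on the class.

**THEOREM 1.** *Assume* (i)–(iii) *with $N=1$.*

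(a) *Place the graft uniformly at random in one of $M$ consecutive positions. For every $h$ and every $\mathcal S$-honest $K_n$,*
$$\mathbf P(K_n>k)\le 1-\alpha+\sqrt{2^w/M}.$$

(b) *For every position, every $h$ and every $\mathcal I$-honest $K_n$,*
$$\mathbf P(K_n>k)\le 2^w(1-\alpha).$$

(c) *There is an $\mathcal M$-honest procedure with $\mathbf P(K_n\ge k+2)\to1$ whenever $P$ is sub-Gaussian, $h\ge2\log n$, and $w$ is fixed and at least $2+\lceil-\log_2(1-\alpha)\rceil$.*

Taking $M$ of order $n$ in (a) shows that the width $\log_2n$ is optimal in $\mathcal S$ up to an additive constant. In $\mathcal I$ and $\mathcal M$ the necessary width for such high peaks stays bounded. For $\alpha=0.95$ it lies between 5 and 7.

## 3. Low power peaks

Let $Q$ be the law of $h+\varepsilon_1$, let $p_h$ be its density, and put $q=Q(0,\infty)$. For $0\le s\le1$ we define, in case (F),
$$\Lambda(s)=-\log\int p^sp_h^{1-s},\qquad J=-\tfrac12\log\{4q(1-q)\},$$
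$$\Lambda_{\mathcal S}(s)=-\log\big[2^{-s}\{q^{1-s}+(1-q)^{1-s}\}\big].$$
In case (V) we use the limits of these quantities after division by $h^2I_p/2$:
$$\Lambda(s)=s(1-s),\qquad J=\kappa,\qquad \Lambda_{\mathcal S}(s)=\kappa s(1-s).$$
Here $\kappa=4p(0)^2/I_p$ is the Pitman efficiency of the sign test. The thresholds are
$$
\begin{aligned}
c_0&=\inf_{0<s<1}\frac{s+(1-s)\gamma}{\Lambda(s)},&
c_{\mathcal I}&=\max\Big\{c_0,\frac\gamma J\Big\},\\[4pt]
c_{\mathcal M}&=\inf_{0<s<1}\frac{s+(1-s)\gamma}{\min\{\Lambda(s),(1-s)J\}},\qquad&
c_{\mathcal S}&=\inf_{0<s<1}\frac{s+(1-s)\gamma}{\Lambda_{\mathcal S}(s)} .
\end{aligned}\tag{3.1}
$$

**THEOREM 2.** *Consider a test bed of Section* 1.2 *and let $\mathcal X\in\{\mathcal I,\mathcal M,\mathcal S\}$. If $c<c_{\mathcal X}$, then every sequence of $\mathcal X$-honest statistics satisfies*
$$\limsup_{n\to\infty}\ \min\ \mathbf P(K_n\ge k+2N)\le1-\alpha,$$
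*where the minimum is over the positions of the grafts. The statistics may depend on $f,P,h,w$ and $N$. If $c<c_0$, the conclusion holds even when honesty is required only for i.i.d. errors with law $P$.*

Among many peaks, some are observed with unusually unfavourable noise. The proof removes one such peak from the signal and lets the errors imitate it.

- In $\mathcal I$ the errors can imitate a peak whose signs happen to be balanced.
- In $\mathcal M$ they can wait until the noise resembles the beginning of a peak and then complete it with balanced signs.
- In $\mathcal S$ they can inspect all the signs before choosing a location.

## 4. The alarm methods

**4.1. *General description.*** As in the run problem, we minimize $\operatorname{ext}(\tilde g)$ over the vectors $\tilde g$ which satisfy certain constraints. The vector $\tilde g=Y$ always satisfies them. In $\mathcal S$ the constraints use signs alone. In $\mathcal M$ and $\mathcal I$ some observations raise an alarm and the signs of others confirm it. Honesty depends only on the confirmation. We may therefore try many alarm rules without knowing which one suits the noise.

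Put $\beta=\min\{1-\alpha,1/\log n\}$. Let $d$ run through the $j_n=1+\lfloor\log_2n\rfloor$ powers of two not exceeding $n$. The index intervals $((i-1)d,id]$ are called *cells* of length $d$.

**4.2. *Sign bounds.*** Let $W$ be a union of $r\ge1$ consecutive cells. Let $m$ be the smallest integer with
$$\mathbf P\big(\operatorname{Bin}(rd,\tfrac12)\ge m\big)\le\beta_{d,r}:=\frac{\beta d}{4nj_nr(r+1)} .$$
If $m\le rd$ we require
$$\max_W\tilde g\ge m\text{th largest }Y_i\text{ on }W,\qquad \min_W\tilde g\le m\text{th smallest }Y_i\text{ on }W. \tag{4.1}$$
Let $K_n^{\mathcal S}$ be the minimum of $\operatorname{ext}(\tilde g)$ subject to (4.1) for all $d$, $r$ and $W$.

**4.3. *Detectors.*** A *type* is a list $\theta=(\varphi,r,A,T,\delta,\xi)$. Here $r\ge2$ is an integer and $A,T,\delta,\xi$ are positive rationals. The function $\varphi$ is bounded, continuous and piecewise linear, with finitely many nodes, all having rational coordinates. Enumerate the types and put
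$$\pi_\theta=n^{-\xi^2/(4r^2)}.$$
The $i$th type is *admitted* if $i\le n$, $r\le\log n$ and $r\pi_\theta\le\beta/\{2j_ni(i+1)\}$. Every type is admitted for all large $n$.

A *detector* is an admitted type together with a cell length $d$. For a given detector put
$$\eta=\sqrt{(\log n)/d},\qquad \ell=d\lceil\log n\rceil,$$
and let $t$ run through the multiples of $d$ in $[\ell,n-rd]$. For a *reference set* $V$ of indices, let $\mu_V$ be the median of the observations in $V$. The score of an observation $y$ is
$$\psi_V(y)=\eta\Big\{\varphi(y-\mu_V)-\frac1{|V|}\sum_{l\in V}\varphi(Y_l-\mu_V)\Big\}-A\eta^2 .$$

**4.4. *Confirmation by later observations.*** Take $V=(t-\ell,t]$. Moving from left to right, the detector raises an alarm at $t$ if
$$\sum_{t-md<i\le t}\psi_V(Y_i)\ge T\log n\quad\text{for some }1\le m\le r .\tag{4.2}$$
It then skips the next $2r+2$ values of $t$. Put $z_t=\mu_V+\delta\eta$. The alarm is *confirmed* if
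$$\sum_{t<i\le t+md}\operatorname{sgn}(Y_i-z_t)\ge\xi\eta d\quad\text{for some }1\le m\le r .$$
If this alarm and all earlier alarms of the same detector are confirmed, we require
$$\max_{t<i\le t+rd}\tilde g_i>z_t. \tag{4.3}$$
Let $K_n^{\mathcal M}$ be the minimum of $\operatorname{ext}(\tilde g)$ subject to (4.1) and to (4.3) for all detectors.

**4.5. *Confirmation by cross-validation.*** With independent errors, any part of a peak can confirm the rest. For $1\le j\le r$ let $H_j$ be the union of the cells whose number is congruent to $j$ modulo $r$. With $W=(t-rd,t]$ and $V=(t-\ell,t]\setminus H_j$ put
$$D_{jt}=\mathbf 1\Big\{\sum_{W\setminus H_j}\psi_V(Y_i)\ge T\log n\Big\},\qquad
C_{jt}=\mathbf 1\Big\{\sum_{W\cap H_j}\operatorname{sgn}(Y_i-\tilde g_i)\ge\frac{\xi\eta d}r\Big\}.$$
Let $\rho(t)$ be the largest integer $\rho\le n$ such that $\tilde g$ has no peak in $[t-\rho,t+\rho]$. This function is Lipschitz with constant one. We require
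$$\sum_te^{\rho(t)/d}D_{jt}C_{jt}\le\pi_\theta\sum_te^{\rho(t)/d}D_{jt},\qquad 1\le j\le r. \tag{4.4}$$
The weights emphasize alarms for which $\tilde g$ has no peak nearby. Let $K_n^{\mathcal I}$ be the minimum of $\operatorname{ext}(\tilde g)$ subject to (4.1) and to (4.4) for all detectors.

**4.6. *Behavior on test beds.*** The three procedures depend only on $n$ and $\alpha$.

**THEOREM 3.** *For $\mathcal X\in\{\mathcal I,\mathcal M,\mathcal S\}$, every $n\ge2$, every $g$ and every error law in $\mathcal X$,*
$$\mathbf P\big(K_n^{\mathcal X}>\operatorname{ext}(g)\big)\le\beta .$$
*In particular $K_n^{\mathcal X}$ is $\mathcal X$-honest.*

**THEOREM 4.** *Consider a test bed of Section* 1.2. *The following hold uniformly in the positions of the grafts.*

(a) *If $\mathcal X\in\{\mathcal I,\mathcal M,\mathcal S\}$ and $c>c_{\mathcal X}$, then $\mathbf P(K_n^{\mathcal X}=k+2N)\to1$.*

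(b) *If $c>c_0$, then some sequence of detectors, depending on $P,h,w$ and $N$, raises exactly $N$ alarms in Section* 4.4 *with probability tending to one.*

Thus all four constants in Theorem 2 are best possible, with $c_0$ the threshold for consistent counting on the test bed. For $c_0<c<c_{\mathcal X}$ the peaks can be counted, but the count cannot be certified in $\mathcal X$.

## 5. Examples and comparisons

**5.1. *Vanishing heights.*** The function $1/(1-s)+\gamma/s$ is smallest at $s=\sqrt\gamma/(1+\sqrt\gamma)$. For $s\ge\kappa$ the ratio defining $c_{\mathcal M}$ is increasing. Hence in case (V),
$$c_0=(1+\sqrt\gamma)^2,\qquad c_{\mathcal I}=\max\Big\{c_0,\frac\gamma\kappa\Big\},\qquad c_{\mathcal S}=\frac{c_0}\kappa,$$
$$c_{\mathcal M}=\begin{cases}c_0,&\kappa\ge\sqrt\gamma/(1+\sqrt\gamma),\\[2pt] \dfrac1{1-\kappa}+\dfrac\gamma\kappa,&\text{otherwise.}\end{cases}$$
It follows that $c_{\mathcal I}=c_0$ for all $\gamma<1$ exactly when $\kappa\ge1/4$, and $c_{\mathcal M}=c_0$ for all $\gamma<1$ exactly when $\kappa\ge1/2$.

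Gaussian noise has $\kappa=2/\pi$. Every count based on residual signs therefore needs at least $\pi/2$ times the energy $wh^2$ which suffices for $K_n^{\mathcal M}$.

If $\kappa<\gamma/(1+\sqrt\gamma)^2$, then $c_0<c_{\mathcal I}<c_{\mathcal M}<c_{\mathcal S}$. Equal mixtures of $N(-\mu,1)$ and $N(\mu,1)$ satisfy (ii) and realize every $\kappa\in(0,2/\pi]$. For $\gamma=1/4$ we obtain the following values.

| $\kappa$ | $c_0$ | $c_{\mathcal I}$ | $c_{\mathcal M}$ | $c_{\mathcal S}$ |
|---|---|---|---|---|
| $2/\pi$ | 2.25 | 2.25 | 2.25 | 3.53 |
| $1/5$ | 2.25 | 2.25 | 2.50 | 11.25 |
| $1/10$ | 2.25 | 2.50 | 3.61 | 22.50 |

**5.2. *Fixed heights.*** For standard Gaussian noise $\Lambda(s)=s(1-s)h^2/2$. Comparing the Gaussian measure of a square with that of its inscribed disc gives $(2q-1)^2\ge1-e^{-h^2/2}$, that is, $J\ge h^2/4$. Thus $\Lambda(s)\le(1-s)J$ for $s\le1/2$, and
$$c_0=c_{\mathcal I}=c_{\mathcal M}=2(1+\sqrt\gamma)^2/h^2 .$$
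On the other hand $\Lambda_{\mathcal S}(s)\le s\log2$. Hence $c_{\mathcal S}\ge1/\log2$ at every height, which is again the width required by the run method.

## 6. Conclusion

If only the signs are independent, the run method needs essentially the smallest possible width for a high peak, and multiscale sign bounds attain the counting threshold. Under the independence assumed by Davies and Kovac both can be improved, and $c_{\mathcal I}$ is the exact limit for counting. Our procedures serve to establish these limits. We make no claim about their computing time or their power at moderate sample sizes.

## 7. Proofs

Distances between laws are total variation distances. Let $R^\circ$ have density $p_h/(2q)$ on $(0,\infty)$ and $p_h/\{2(1-q)\}$ on $(-\infty,0)$. It gives mass $1/2$ to each half-line.

**7.1. *Proof of Theorem* 1.**

*Proof of* (a). Let $s_i$ be the sign of $Y_i-f_i$. Relative to uniform signs, the sign vector has density
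$$\frac1M\sum_W\prod_{i\in W}\{1+(2q-1)s_i\},$$
where $W$ runs through the positions of the graft. Two terms whose intervals share $v$ indices have covariance at most $2^v-1$. The density therefore has variance at most $3\cdot2^w/M$, and the sign vector is within $\sqrt{2^w/M}$ of uniform.

Now draw uniform signs, and then draw the errors from the conditional law of $Y-f$ given its signs. This error law lies in $\mathcal S$ and is within the same distance of the law of $Y-f$. Apply honesty with the signal $f$.

*Proof of* (b). Take the signal $f$ and independent errors with law $R^\circ$ on the graft and $P$ elsewhere. This error law lies in $\mathcal I$, and $Q^w\le2^w(R^\circ)^w$.

*Proof of* (c). Put $v=1+\lceil-\log_2(1-\alpha)\rceil$ and let $\tau$ be the first index with $Y_\tau>\log n$. Impose (4.1). If the next $v$ observations also exceed $\log n$, require in addition that $\max_{(\tau,\tau+v]}\tilde g>\log n$.

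The true signal violates this last constraint only if the $v$ errors after the stopping time $\tau$ are positive. In $\mathcal M$ this has probability at most $2^{-v}\le(1-\alpha)/2$. By Section 7.3 the true signal violates (4.1) with probability at most $\beta/2$. This proves honesty.

On the test bed, with probability tending to one, exactly the observations on the graft exceed $\log n$. The proof of Lemma 3(a) below, with $\ell=\lceil\log^2n\rceil$, shows that the bounds (4.1) are within $o(1)$ of $f$ on all intervals of length $\ell$ which miss the graft. Every admissible $\tilde g$ therefore has a peak at the graft, and Lemma 4 applies. □

**7.2. *Proof of Theorem* 2.**

**LEMMA 1.** *Let $\nu$ have density $Z$ with respect to $\lambda$. In a sample of size $M$ from $\lambda$, replace one uniformly chosen member by a draw from $\nu$. For every $B>0$ this changes the law of the sample by at most $\nu(Z>B)+\sqrt{B/M}$.*

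PROOF. The likelihood ratio is the mean of $M$ independent copies of $Z$. The centred mean of the terms $Z\mathbf 1\{Z\le B\}$ has variance at most $B/M$. The centred mean of the terms $Z\mathbf 1\{Z>B\}$ has $L^1$ norm at most $2\nu(Z>B)$. The distance is half the $L^1$ norm of their sum. □

*Reduction.* Fix as many slots of length $w$ in $[na,nb]$ as the separation $\Delta$ allows. Write their number as $M+N-1$. Since $\gamma<1$, we have $\log M\sim L$. Put the grafts into $N$ distinct slots chosen uniformly and in random order.

Call a law $\nu$ on $\mathbb R^w$ *concealed* if $\nu=Q^w$, or if for some $\zeta>0$
$$\nu\{\log(d\nu/dQ^w)\le(\gamma-\zeta)L\}\to1 .$$
For such a $\nu$, Lemma 1 allows us to replace the law $Q^w$ of $Y-f$ on one random graft by $\nu$, at a cost of $o(1)$. By symmetry this may be the last graft.

Condition on the positions of the first $N-1$ grafts. They define a signal $g'$ with $\operatorname{ext}(g')\le k+2N-2$. The vector $Y-g'$ is i.i.d. with law $P$, except in one of the other $M$ slots, chosen uniformly, where it has law $\nu$. Call its law $\Pi_\nu$. It suffices to find a concealed $\nu$ for which $\Pi_\nu$ is within $o(1)$ of a mixture of laws in $\mathcal X$. Honesty at $g'$ then gives the theorem. None of the bounds below depends on the positions on which we have conditioned.

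*Intermediate laws.* Put
$$x(s)=\Lambda(s)+(1-s)\Lambda'(s),\qquad y(s)=\Lambda(s)-s\Lambda'(s).$$
By (ii), $\log(p_h/p)$ is integrable under $P$ and $Q$. Hence $\Lambda$ is continuously differentiable on $[0,1]$. It is concave, positive on $(0,1)$ and zero at both ends. Thus $x$ and $y$ are continuous and nonnegative, $y(0)=x(1)=0$, $x(0)>0$, $y(1)>0$, and
$$sx(s)+(1-s)y(s)=\Lambda(s). \tag{7.1}$$

In case (F) let $R_s$ have density proportional to $p^sp_h^{1-s}$. In case (V) let $R_s$ be $P$ shifted by $(1-s)h$. In both cases $R_0=Q$. In probability under the law in the numerator,
$$\frac1L\log\frac{dR_s^w}{dP^w}\to cx(s),\qquad \frac1L\log\frac{dR_s^w}{dQ^w}\to cy(s),\qquad \frac1L\log\frac{d(R^\circ)^w}{dQ^w}\to cJ. \tag{7.2}$$
In case (F) this is the law of large numbers. In case (V) we have $x(s)=(1-s)^2$ and $y(s)=s^2$. Taylor's formula shows that the log likelihood ratio for a shift $v\to0$ has mean $(1+o(1))v^2I_p/2$ and variance $O(v^2)$. For $R^\circ$ the mean is $(2+o(1))p(0)^2h^2$ and the variance is $O(h^2)$. The sums have variance $O(L)$, so Chebyshev's inequality gives (7.2). The same statements hold, with proportional limits, for a fixed fraction of the $w$ coordinates.

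Let $s^*\in[0,1)$ be the first zero of $y-\gamma x$. By (7.1),
$$\frac{s^*+(1-s^*)\gamma}{\Lambda(s^*)}=\frac1{x(s^*)} . \tag{7.3}$$
If $\gamma=0$, then $s^*=0$ and the left side is read as a limit.

*Known noise.* Suppose that $cx(s^*)<1$. By (7.3) this holds if $c<c_0$. Take $\nu=R_{s^*}^w$. Either $\gamma=0$ and $\nu=Q^w$, or $cy(s^*)<\gamma$. So $\nu$ is concealed. By (7.2) and Lemma 1, $\Pi_\nu$ is within $o(1)$ of $P^n$.

*The class $\mathcal I$.* It remains to treat $cJ<\gamma$. Then $\nu=(R^\circ)^w$ is concealed, and $\Pi_\nu$ is itself a mixture of laws in $\mathcal I$.

*The class $\mathcal S$.* Define $x$, $y$ and $s^*$ from $\Lambda_{\mathcal S}$ in place of $\Lambda$. Reweight $Q$ on the two half-lines to obtain a law $R$ with
$$R(0,\infty)=\frac{q^{1-s^*}}{q^{1-s^*}+(1-q)^{1-s^*}} .$$
The ratio $dR/dQ$ depends only on the sign. The calculation of (7.2), applied to coins, shows that under $\nu=R^w$ the log likelihood ratio against $Q^w$ is $(cy(s^*)+o_P(1))L$. That of the signs against uniform signs is $(cx(s^*)+o_P(1))L$.

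If $c<c_{\mathcal S}$, then $cx(s^*)<1$ by (7.3). As before $\nu$ is concealed, and by Lemma 1 the signs under $\Pi_\nu$ are within $o(1)$ of uniform. Draw uniform signs and then draw the errors from $\Pi_\nu$ conditioned on these signs. This gives a law in $\mathcal S$ within $o(1)$ of $\Pi_\nu$.

*The class $\mathcal M$.* Return to the original $x,y,s^*$ and let $c<c_{\mathcal M}$. If $\Lambda(s^*)\le(1-s^*)J$, then $cx(s^*)<1$ by (7.3), and the case of known noise applies.

Otherwise there is an $s\in(0,s^*)$ with $\Lambda(s)=(1-s)J$. With $u=s/(1-s)$ we have
$$cJ<u+\gamma,\qquad ux(s)+y(s)=J,\qquad y(s)<\gamma x(s).$$
Choose $c_1>0$ slightly below $\min\{c,1/x(s)\}$. Then
$$c_1x(s)<1,\qquad c_1y(s)+(c-c_1)J<\gamma . \tag{7.4}$$
Indeed, if $cx(s)\ge1$, the left side of the second inequality is close to $cJ-u<\gamma$. If $cx(s)<1$, it is close to $cy(s)<\gamma$.

Put $w_1=\lfloor c_1w/c\rfloor$ and $\nu=R_s^{w_1}\otimes(R^\circ)^{w-w_1}$. By (7.2) and (7.4), $\nu$ is concealed. Moreover $R_s^{w_1}$ is within $o(1)$ of a law $\nu_1$ whose density $Z$ with respect to $P^{w_1}$ is bounded by some $B=o(M)$. To obtain $\nu_1$, condition on the likelihood ratio being at most $e^{(1-\zeta)L}$ for a small $\zeta>0$. We may now replace $R_s^{w_1}$ by $\nu_1$ in $\Pi_\nu$.

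Number the $M$ slots from left to right. The following mechanism generates errors from independent inputs $X_1,\dots,X_M\in\mathbb R^{w_1}$.

1. If no slot has yet been selected, the first $w_1$ errors of slot $j$ are $X_j$.
2. The slot is then selected with probability $Z(X_j)/\{Z(X_j)+M-j\}$, where $0/0=1$.
3. The remaining errors of the selected slot are drawn independently from $R^\circ$. All other errors are drawn independently from $P$.

Suppose first that $X_j$ has density $(Z+M-j)/(M-j+1)$ with respect to $P^{w_1}$. If no earlier slot has been selected, slot $j$ is selected with probability $1/(M-j+1)$. The input has law $\nu_1$ given selection and law $P^{w_1}$ given rejection. Hence the selected slot is uniform and the output has law $\Pi_\nu$.

Suppose instead that every $X_j$ has law $P^{w_1}$. Given all earlier errors and selection decisions, each error then has law $P$ or $R^\circ$. So the output law lies in $\mathcal M$.

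Fix $0<\epsilon<1$. The $\chi^2$ divergence between the two laws of $(X_j)_{j\le(1-\epsilon)M}$ is at most
$$\{1+B/(\epsilon M)^2\}^M-1\to0 .$$
Under the first law, selection occurs among these slots with probability $1-\epsilon+o(1)$, and later inputs are then unused. The two output laws are therefore within $\epsilon+o(1)$ of each other. Let $\epsilon\to0$. □

**7.3. *Proof of Theorem* 3.** We bound the probability that $\tilde g=g$ violates a constraint.

A violation of either inequality in (4.1) requires $m$ errors of a prescribed sign in $W$. The total probability is at most
$$\sum_{d,r}2(n/d)\beta_{d,r}\le\beta/2.$$
By the admission rule it remains to bound the probability of a violation by $r\pi_\theta$ for each detector. We use Hoeffding's maximal inequality: the partial sums of $l$ independent uniform signs reach $v>0$ with probability at most $\exp(-v^2/2l)$.

In $\mathcal M$, call an alarm at $t$ *false* if $g\le z_t$ on $(t,t+rd]$. The first false alarm $\tau$ is a stopping time. If $g$ violates any constraint (4.3), then the alarm at $\tau$ was confirmed. On $(\tau,\tau+rd]$ we have $\operatorname{sgn}(Y_i-z_\tau)\le\operatorname{sgn}\varepsilon_i$, and the signs of the errors after $\tau$ are independent and uniform. Since $\eta^2d=\log n$, confirmation has probability at most $n^{-\xi^2/(2r)}\le\pi_\theta$.

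In $\mathcal I$, fix $j$ and condition on the observations outside $H_j$. This fixes all the $D_{jt}$, and the weights in (4.4) depend only on $g$. By independence each $C_{jt}$ has conditional mean at most $n^{-\xi^2/(2r^2)}=\pi_\theta^2$. Markov's inequality shows that (4.4) fails for this $j$ with probability at most $\pi_\theta$. Sum over $j$. □

**7.4. *Proof of Theorem* 4.** It suffices to show that every subsequence has a further subsequence along which the assertions hold. We pass to subsequences freely.

**LEMMA 2.** *Let $0<s<1$, $u=s/(1-s)$ and $\zeta>0$. Along a subsequence there are a fixed type with $r\ge1/\zeta$ and cell lengths $d$ with $(r+1)d\le w<(r+2)d$ for which the following holds. Put*
$$\psi=\eta(\varphi-\mathbf E_P\varphi)-A\eta^2,\qquad S_i=\operatorname{sgn}(h+\varepsilon_i-2\delta\eta).$$
*For large $n$ and every union $U$ of $m\le r$ cells,*
$$\mathbf P\Big(\sum_U\psi(\varepsilon_i)\ge T\log n-\zeta L\Big)\le e^{-(1+\zeta)L}, \tag{7.5}$$
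$$\mathbf P\Big(\sum_U\psi(h+\varepsilon_i)<T\log n+\zeta L\Big)\le\exp\Big[L\Big\{u+(4u+1)\zeta-\frac mr\,\frac{c\Lambda(s)}{1-s}\Big\}\Big], \tag{7.6}$$
$$\mathbf P\Big(\sum_US_i<\xi\eta d\Big)\le\exp\Big[L\Big\{2\zeta-\frac mr\,cJ\Big\}\Big]. \tag{7.7}$$

PROOF. For a large integer $r_0$ choose the power of two $d$ with $r_0+1\le w/d<2r_0+2$. Put $r=\lfloor w/d\rfloor-1$. Along a subsequence $r$ is constant and $h/\eta\to v\in(0,\infty)$. The ratio $rd/w$ is as close to one as we please if $r_0$ is large. We claim that $\varphi$ and $A$ can then be chosen so that eventually
$$\mathbf E_Pe^{\psi}\le1,\qquad -rd\log\mathbf E_Qe^{-u\psi}\ge\Big\{\frac{c\Lambda(s)}{1-s}-\zeta\Big\}L . \tag{7.8}$$

In case (F), $\eta$ has a positive limit $\eta_0$. The function $\psi^*=(1-s)\log(p_h/p)+\Lambda(s)$ satisfies
$$\mathbf E_Pe^{\psi^*}=1,\qquad \mathbf E_Qe^{-u\psi^*}=e^{-\Lambda(s)/(1-s)}.$$
Truncate $\psi^*$, and approximate the result boundedly and almost everywhere by functions $\eta_0\varphi$. By dominated convergence both expectations change arbitrarily little. Subtract a small constant so that the first is below one. By Jensen's inequality the resulting function has negative mean under $P$. It therefore equals $\eta_0(\varphi-\mathbf E_P\varphi)-A\eta_0^2$ with $A>0$, and we may take $A$ rational. This gives (7.8).

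In case (V) put $\sigma=-p'/p$. Since $\mathbf E_Q\varphi-\mathbf E_P\varphi=h\mathbf E_P(\varphi\sigma)+o(h)$ and $\varphi$ is bounded,
$$\log\mathbf E_Pe^\psi=\eta^2\{\tfrac12\operatorname{Var}_P\varphi-A+o(1)\},$$
$$-\log\mathbf E_Qe^{-u\psi}=\eta^2\{uv\,\mathbf E_P(\varphi\sigma)-uA-\tfrac12u^2\operatorname{Var}_P\varphi+o(1)\}.$$
Take $\varphi$ close to $(1-s)v\sigma$ in $L^2(P)$ and $A$ slightly above $\frac12\operatorname{Var}_P\varphi$. The first bracket is then negative and the second is close to $sv^2I_p/2$. As $wh^2I_p/2\sim cL$, this gives (7.8).

Choose a rational $T$ with $(1+2\zeta)L\le T\log n\le(1+3\zeta)L$ for large $n$. Markov's inequality and (7.8) give (7.5) and (7.6).

Let $q'=\mathbf P(S_i=1)$. For small $\delta$ we eventually have $q'>1/2$ and
$$-\tfrac12rd\log\{4q'(1-q')\}\ge(cJ-\zeta)L.$$
Put $\vartheta=\frac12\log\{q'/(1-q')\}=O(\eta)$. Then $\mathbf Ee^{-\vartheta S_i}=2\sqrt{q'(1-q')}$. For small $\xi$ we have $\vartheta\xi\eta d\le\zeta L$, and Markov's inequality gives (7.7). □

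**LEMMA 3.** *For a fixed type and $d$ of exact order $w$, the following hold uniformly, with probability tending to one.*

(a) *For every interval $W$ of length $\ell$, the two bounds* (4.1) *with cell length one equal $f_i+o(\eta)$ for all $i$ within $3\ell$ of $W$.*

(b) *For every reference set $V$ and all $i$ within $3\ell$ of $V$, we have $\mu_V=f_i+o(\eta)$ and $\psi_V(Y_i)=\psi(Y_i-f_i)+o(\eta^2)$.*

PROOF. There are $O(n)$ sets to consider. Each has at least $\ell/3$ elements and lies in an interval of length $\ell$. Over distances $O(\ell)$ the $f_i$ vary by $O(\ell/n)$, which is $o(\eta)$ because $\omega<2/3$. Each set meets at most one graft, so a proportion $O(w/\ell)=o(1)$ of its observations is shifted by $h=O(\eta)$.

The density $p$ is bounded and $\varphi$ is Lipschitz. Averaged over the set, the distribution function of $Y_l-f_i$ and the mean of $\varphi(Y_l-f_i)$ therefore differ from their values under $P$ by $o(\eta)$. By Hoeffding's inequality, each empirical version at a given argument deviates by $O(\sqrt{(\log n)/\ell})=o(\eta)$, outside an event of probability $O(n^{-3})$.

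Since $\beta_{1,\ell}\ge n^{-4}$ eventually, the ranks in (a) are $\ell/2+O(\sqrt{\ell\log n})$. As $p$ is continuous and $p(0)>0$, the claims about order statistics follow. The claim about $\psi_V$ then follows from the Lipschitz property of $\varphi$. □

**LEMMA 4.** *Let $\ell=o(n)$. Suppose that $\min_W(\tilde g-f)\le o(1)$ and $\max_W(\tilde g-f)\ge-o(1)$, uniformly over intervals $W$ of length $\ell$ outside $[na,nb]$. Suppose also that $\tilde g$ has peaks in $N$ disjoint intervals contained in an $o(n)$-neighbourhood of $[na,nb]$. Then $\operatorname{ext}(\tilde g)\ge k+2N$ for large $n$.*

PROOF. On any fixed interval outside $[a,b]$ where $f$ is strictly monotone, $\tilde g$ eventually has an increment of the same sign as those of $f$. Take one such increment in each monotone piece of $f$. In the piece containing $[a,b]$, take one on each side, at a fixed positive distance from $[a,b]$. Between these two, the peaks supply the sign pattern $(+,-)$ repeated $N$ times. This adds $2N$ sign changes to the other $k$. □

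We now work on the event of Lemma 3. On it, replacing $\psi_V(Y_i)$ by $\psi(Y_i-f_i)$ changes any sum of at most $rd$ scores by $o(L)$. By Theorem 3 and $\beta\to0$, part (a) requires only $K_n^{\mathcal X}\ge k+2N$. By Lemma 4 it suffices that every admissible $\tilde g$ has a peak within distance $\Delta/3+1$ of each graft.

For a graft $(x,x+w]$ let $t_0$ be the first multiple of $d$ with $t_0\ge x$, and put $t_m=t_0+md$. The $r$ cells in $(t_0,t_r]$ lie in the graft.

There are $O(n/d)=O(e^L)$ sums in (4.2) and in the definitions of the $D_{jt}$. By (7.5), with probability tending to one, none reaches $T\log n$ unless $(t-rd,t]$ meets a graft. We assume this as well. It implies
$$x<t<x+(2r+2)d\quad\text{and}\quad|t-t_r|\le(r+2)d \tag{7.9}$$
for that graft.

*Proof of* (a) *for $\mathcal M$.* As $c>c_{\mathcal M}$, we can choose $s$ with
$$u+\gamma<G:=c\min\{\Lambda(s)/(1-s),J\}.$$
Apply Lemma 2. For a given graft let $\tau$ be the first $t>x$ satisfying (4.2). If $\tau\le t_r$, then by (7.9) and the separation of the grafts $\tau$ is not skipped, and it is the only alarm belonging to this graft.

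Suppose that $\tau=t_m$ with $0\le m<r$ and that the alarm is not confirmed. Then the event in (7.7) occurs on the last $r-m$ cells of $(t_0,t_r]$. If $m\ge2$, the event in (7.6) also occurs on the first $m-1$ cells. These two events are independent. If instead there is no such alarm before $t_r$, then the event in (7.6) occurs on the first $r-1$ cells.

Summing over these cases bounds the probability of failure at this graft by
$$(r+1)\exp\big[L\{u+(4u+3)\zeta-(1-1/r)G\}\big].$$
For small $\zeta$ this is $o(1/N)$. Hence, with probability tending to one, there is exactly one alarm for each graft and all alarms are confirmed.

By (4.3), an admissible $\tilde g$ exceeds $f_\tau+\delta\eta+o(\eta)$ somewhere in $(\tau,\tau+rd]$. By Lemma 3(a), it is at most $f_\tau+o(\eta)$ somewhere in each adjacent interval of length $\ell$. This is the required peak.

*Proof of* (a) *for $\mathcal I$.* Here $\gamma<cJ$, and we can choose $s$ with $u+\gamma<c\Lambda(s)/(1-s)$. Apply Lemma 2 with $\zeta$ small. Use (7.6) with $m=r-1$ and (7.7) with $m=r$. With probability tending to one, every graft then has the following two properties:

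- $D_{jt_r}=1$ for all $j$;
- on at least one cell of $(t_0,t_r]$, $\sum S_i\ge\xi\eta d/r$.

Let $\tilde g$ satisfy (4.1), and suppose that $\rho(t_r)\ge\Delta/3$ for some graft. We show that (4.4) fails.

Call a graft *missed* if $\rho(t_r)\ge2\ell$. For a missed graft, each of $(t_0-\ell,t_0]$ and $(t_r,t_r+\ell]$ contains a point where $\tilde g\le f_{t_r}+o(\eta)$. There is no peak between these points, so $\tilde g_i\le f_i+2\delta\eta$ on $(t_0,t_r]$. Consequently $C_{jt_r}=1$ for some $j$.

Let $\Sigma$ be the sum of $e^{\rho(t_r)/d}$ over all grafts. The grafts which are not missed contribute at most
$$ne^{2\lceil\log n\rceil}=o(e^{\Delta/(3d)})=o(\Sigma).$$
Summed over $j$, the left sides of (4.4) are therefore at least $\Sigma/2$. By (7.9) and the Lipschitz property of $\rho$, the right sides sum to at most $\pi_\theta r(2r+2)e^{r+2}\Sigma$. Since $\pi_\theta\to0$, condition (4.4) fails for large $n$. Thus every admissible $\tilde g$ has $\rho(t_r)<\Delta/3$ at every graft.

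*Proof of* (a) *for $\mathcal S$.* Choose $s$ with $u+\gamma<c\Lambda_{\mathcal S}(s)/(1-s)$. Choose $r$, $d$ and $\delta$ as in the proof of Lemma 2. Define $\psi_{\mathcal S}$ on $\{-1,1\}$ by the formula for $\psi^*$, with $P$ and $Q$ replaced by coins with success probabilities $1/2$ and $q'$. This function is increasing, and $e^{\psi_{\mathcal S}}$ has mean one under the fair coin. For $r$ large and $\delta$ small,
$$-rd\log\mathbf Ee^{-u\psi_{\mathcal S}(S_i)}\ge\{c\Lambda_{\mathcal S}(s)/(1-s)-\zeta\}L .$$
For small $\zeta$, Markov's inequality shows that
$$\sum_{t_0<i\le t_r}\psi_{\mathcal S}(S_i)\ge(1+\zeta)L$$
with probability $1-o(1/N)$.

This is an upper tail event for the number of positive signs. For a fair coin its probability is at most $e^{-(1+\zeta)L}$, which is eventually below $\beta_{d,r}$. On this event the number of positive $S_i$ is therefore at least the rank $m$ in (4.1). So $\tilde g$ exceeds $f_{t_r}+\delta\eta$ somewhere in $(t_0,t_r]$. The adjacent intervals of length $\ell$ give a peak as before.

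*Proof of* (b). Choose $s$ with $u+\gamma<c\Lambda(s)/(1-s)$ and use (7.6) with $m=r$. For small $\zeta$, with probability tending to one, every graft raises an alarm by its time $t_r$. By (7.9) and the skipping rule there are no further alarms. □
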